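# A Short Proof of the (ln 4 + ε)-Approximation for Steiner Tree

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Steiner tree problem, a set of terminals in a weighted undirected graph must be connected at minimum cost. For every fixed $\varepsilon>0$, it can be approximated within $\ln 4+\varepsilon$ in polynomial time [Byrka, Grandoni, Rothvoß, Sanità, STOC'10]. The simplest earlier proof that we know uses local search over $k$-restricted components [Traub, Zenklusen, SODA'22].

We give a shorter proof that invokes no outside theorem. It keeps the harmonic potential of the local search, but has no components. The algorithm is deterministic: it stores one walk for each edge of a spanning tree on the terminals, and repeatedly exchanges a constant number of walks. In the analysis, one charging argument replaces both the Borchers–Du theorem and the witness tree bound, and a short induction replaces the matroid exchange theorem.

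## 1. INTRODUCTION

An instance of the *Steiner tree* problem consists of a connected undirected graph $G=(V,E)$ on $n$ nodes, nonnegative rational edge costs $c$, and a set $R\subseteq V$ of *terminals*. The goal is to find a cheapest tree containing $R$, whose cost we denote by $opt$. We assume $|R|\ge 2$. As usual we pass to shortest-path distances, so that $G$ is complete and $c$ obeys the triangle inequality. Any edge set connecting $R$ then yields a Steiner tree in the input graph of no larger cost.

Approximating the problem within $96/95$ is NP-hard [4], while a minimum spanning tree on the terminals costs at most $2\cdot opt$. A series of greedy algorithms lowered the factor to $1.55$ [11]. Byrka, Grandoni, Rothvoß and Sanità [3] then reached $\ln 4+\varepsilon$, where $\ln 4<1.39$.

These improvements build the solution from *$k$-components*, which are trees joining at most $k$ terminals. Two results justify this. For constant $k$, optimal $k$-components can be computed in polynomial time [5]. Moreover, by a theorem of Borchers and Du [2], using only $k$-components loses at most a factor $1+1/\lfloor\log_2 k\rfloor$.

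The algorithm of [3] repeatedly solves a linear program over $k$-components, samples one component, and contracts it. Its analysis introduces a *witness tree* on the terminals, which determines when an edge of the optimum becomes redundant. Goemans, Olver, Rothvoß and Zenklusen [6] recast the argument in terms of matroids and a harmonic potential.

Traub and Zenklusen [13] removed the linear program by running a local search on this potential. Their algorithm inserts $k$-components together with witness trees, and maintains a witness set for each edge of its solution. The analysis combines the Borchers–Du theorem, the witness tree bound of [3], and a block exchange property of matroids. To our knowledge, this is the simplest previous proof.

### 1.1 Our Results and Techniques

We reprove the main theorem of [3], in its stronger deterministic form.

**Theorem 1.** *Fix $\varepsilon>0$. A Steiner tree of cost at most $(\ln 4+\varepsilon)\cdot opt$ can be computed deterministically in polynomial time.*

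We represent a solution by $|R|-1$ walks whose pairs of endpoints form a spanning tree on $R$. An edge $e$ that is traversed $\ell$ times has potential $c(e)(1+\frac12+\dots+\frac1\ell)$. At each step, the algorithm exchanges a constant number of short walks so as to make the total potential as small as possible. Compared with [13], this simplifies the proof in three ways.

- **There are no components.** The list of walks is the whole state of the algorithm (Section 3). It computes neither optimal components nor witness trees, and it keeps no witness sets. Feasibility holds by definition.
- **There is no reduction to $k$-restricted trees.** The proofs in [3, 6, 13] first restrict the solution to $k$-components and then find a witness tree for each one, with a separate theorem for each step. We route a single witness tree through the unrestricted optimum and only then split its paths into groups. The splitting adds one term to the series that gives $\ln 4$ (Section 4).
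- **A weaker exchange property suffices.** We need only an inequality between weights, which follows by contracting a lightest edge (Section 2).

Several ideas are borrowed. The potential is Rosenthal's [12]. Its use for Steiner tree, with equal cost shares, is due to [6], and the plan of decreasing it by local search is due to [13]. The random witness tree comes from [3], and cutting a binary tree at evenly spaced depths is the idea behind [2]. Lemma 3 also follows from the exchange theorem of Greene and Magnanti [7], and is related to the Bridge Lemma of [3]. Our contribution is the formulation by walks and the resulting direct comparison with $opt$. None of the cited results is used in the proofs.

### 1.2 Related Work

Factors below $\ln 4$ were announced recently, and they also imply Theorem 1, by longer arguments. Hajiaghayi and Hajiaghayi [9] obtain $\ln 4-3\cdot10^{-6}$ by adding rerouting steps and discount terms to the method of [13]. Li, Zeng, Zhang and Zhang [10] obtain $1.288$, and about $1.368$ with a lighter analysis. Both of their bounds go through a reduction to instances whose terminal spanning tree has edges of comparable cost, followed by the rounding of a set partitioning LP.

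The papers [3, 6, 13] also bound the integrality gap of the component relaxation, which we do not address. Rosenthal's potential is a standard tool for network design games [1]. Gupta, Lee and Li [8] use it in a local search for set cover.

## 2. A FORMULATION BY WALKS

A *route* is a walk in $G$ between two distinct terminals. Families of routes, and their unions, are taken with multiplicity. A family is a *route tree* if it becomes a spanning tree on $R$ when each route is viewed as a single edge between its ends. The edges of $G$ used by a route tree clearly connect $R$.

For a family $A$, the *load* $\ell_A(e)$ is the total number of times that its routes traverse $e$. Let $H(\ell):=\sum_{i=1}^{\ell}1/i$, with $H(0)=0$. The *cost* and the *potential* of $A$ are

$$
c(A):=\sum_{e:\,\ell_A(e)>0}c(e),\qquad \Phi(A):=\sum_{e}c(e)\,H(\ell_A(e)).
$$

Split the cost of each used edge equally among its traversals. A subfamily $D\subseteq A$ then receives the *share*

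$$
w_A(D):=\sum_{e:\,\ell_A(e)>0}c(e)\,\frac{\ell_D(e)}{\ell_A(e)}.
$$

Thus $w_A$ is an additive weight on the routes of $A$, and $w_A(A)=c(A)$. Our first lemma bounds the effect of an exchange on the potential.

**Lemma 2.** *For any families of routes $D\subseteq A$ and $B$,*

$$
\Phi\big((A\setminus D)\cup B\big)\le \Phi(A)-w_A(D)+\Phi(B).
$$

*Proof.* Let $a,d,b$ be the loads of an edge $e$ in $A,D,B$. The increments of $H$ decrease, so $H(a-d+b)\le H(a-d)+H(b)$. For the same reason, $H(a-d)\le H(a)-d/a$ if $a>0$. If $a=0$, then $d=0$. Multiply by $c(e)$ and sum over $e$. ∎

The second lemma supplies exchanges that together remove enough weight. It concerns ordinary trees. An edge that lies in both trees is treated as two parallel edges.

**Lemma 3. [Exchange Lemma]** *Let $A$ and $B$ be spanning trees on the same nodes, let $w$ be a weight function on $A$, and let $B$ be partitioned into possibly empty sets $B_1,\dots,B_m$. Then there are sets $D_1,\dots,D_m\subseteq A$ such that every $(A\setminus D_j)\cup B_j$ is a spanning tree and $\sum_j w(D_j)\ge w(A)$.*

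*Proof.* We use induction on $|A|$, the case $A=\emptyset$ being trivial. Let $a$ be a lightest edge of $A$, and let $b$ be any edge on the path in $B$ between the ends of $a$. Say $b\in B_1$.

After contracting $a$, both $A-a$ and $B-b$ are spanning trees. Induction, applied to $B_1-b,B_2,\dots,B_m$, gives sets $D_j\subseteq A-a$ with $\sum_j w(D_j)\ge w(A)-w(a)$. Undoing the contraction, we see that $(A\setminus D_j)\cup B_j$ is a spanning tree for $j\ge2$, and so is $(A\setminus D_1)\cup(B_1-b)$.

Adding $b$ to this last tree closes a cycle. Since $B_1$ is acyclic, the cycle contains an edge $a'\in A\setminus D_1$. Add $a'$ to $D_1$. The claim follows because $w(a')\ge w(a)$. ∎

## 3. ITERATIVE ROUTE EXCHANGE

Fix an integer $h\ge1$. Call a family *small* if it has at most $2^h$ routes, each with at most $2h+2$ edges. The algorithm is shown in Figure 1.

> 1. Choose a terminal $r$. Let $A^0$ consist of the one-edge routes from $r$ to the other terminals.
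> 2. For $t=0,1,\dots,hn^2-1$: among all route trees $(A^t\setminus D)\cup B$ with $D\subseteq A^t$ and $B$ small, let $A^{t+1}$ be one of minimum potential.
> 3. Among all $A^t$, take one of minimum cost $c(A^t)$. Output a Steiner tree contained in its edges.
>
> **Figure 1:** The route exchange algorithm.

Every candidate in Step 2 has $|D|=|B|\le 2^h$, so there are $n^{O(h2^h)}$ candidates, including $A^t$ itself. Loads never exceed $(2h+2)n$, so potentials are rational numbers of polynomial size. Hence the algorithm runs in polynomial time for fixed $h$.

The next lemma compares the output with any route tree that has been split into small families.

**Lemma 4.** *Let $B$ be a route tree, partitioned into nonempty small families $B_1,\dots,B_m$. Then the output costs at most $\sum_j\Phi(B_j)+opt/h$.*

*Proof.* Consider iteration $t$, and apply Lemma 3 to $A^t$ and $B$ with the weights $w_{A^t}$. Each $(A^t\setminus D_j)\cup B_j$ is a candidate in Step 2, so Lemma 2 gives

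$$
w_{A^t}(D_j)\le \Phi(B_j)+\Phi(A^t)-\Phi(A^{t+1}).
$$

Summing over $j$, we obtain

$$
c(A^t)\le\sum_j w_{A^t}(D_j)\le\sum_j\Phi(B_j)+m\big(\Phi(A^t)-\Phi(A^{t+1})\big).
$$

Now average over the $hn^2$ iterations. The last term telescopes and $\Phi\ge0$, so

$$
\min_t c(A^t)\le\sum_j\Phi(B_j)+\frac{m\,\Phi(A^0)}{hn^2}.
$$

Finally, $m\le n$. Also $\Phi(A^0)\le n\cdot opt$, because any two terminals are at distance at most $opt$. ∎

## 4. THE APPROXIMATION FACTOR

It remains to exhibit a good route tree for Lemma 4. We make the optimum binary and create one route for each inner node. An edge $e$ will lie on the path of its $i$-th ancestor with probability $2^{1-i}$. That path pays only $c(e)/i$ for it, because the paths of the $i-1$ lower ancestors use $e$ as well. This leads to the series $\sum_{i\ge1}2^{1-i}/i=\ln4$.

To obtain small families, we cut the tree at every $h$-th level. Below a cut, a route jumps straight to its terminal and pays the full price.

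**Lemma 5.** *There is a route tree with a partition into nonempty small families $B_1,\dots,B_m$ such that*

$$
\sum_j\Phi(B_j)\le\Big(1+\frac1h\Big)\ln 4\cdot opt.
$$

*Proof.* Take an optimal Steiner tree whose leaves are all terminals, and root it at a terminal. Give each terminal that has children a copy of itself as an additional child. Split nodes with more than two children into copies, and shortcut nodes with only one child. Copies of a node are at distance zero from each other. We obtain a rooted tree $S$ of cost at most $opt$, in which every inner node has two children and the leaves correspond bijectively to $R$.

*The paths.* Each inner node *picks* one of its two children, uniformly and independently. For an inner node $v$, let $Q_v$ be the path in $S$ with two *halves*, one for each child of $v$: a half goes from $v$ to that child and then follows the picks down to a leaf. Thus $Q_v$ joins a leaf below one child of $v$ to a leaf below the other. By induction from the leaves upward, the pairs of ends of the paths $Q_v$ form a spanning tree on $R$.

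*The families.* Choose $s\in\{0,\dots,h-1\}$ uniformly, independently of the picks. Call an inner node a *head* if it is the root or its depth is congruent to $s$ modulo $h$. Put each inner node in the *group* of the first head on its path to the root, which may be the node itself. A group is a subtree with at most $h$ levels, so it has fewer than $2^h$ nodes.

In each half of $Q_v$, keep the edges whose upper endpoint lies in the group of $v$. They form an initial segment of at most $h$ edges. Replace the rest of the half, if any, by one *shortcut* edge to its leaf. This gives a route $P_v$ with the same ends as $Q_v$ and at most $2h+2$ edges. (We read $P_v$ as a walk in $G$ by identifying copies and omitting steps between copies of the same node, which cost nothing.) The routes $P_v$ form a route tree, and the groups partition it into nonempty small families $B_1,\dots,B_m$.

*The charging.* Build each $B_j$ by inserting its routes $P_v$ in order of decreasing depth of $v$. A traversal that raises the load of an edge to $\ell$ increases $\Phi(B_j)$ by $1/\ell$ times the cost of that edge. We charge the increase caused by $P_v$ to the edges of $Q_v$.

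Fix an edge $e$ of $S$. Let $v_1$ be its upper endpoint, and let $v_1,v_2,\dots$ be the path from $v_1$ to the root. Only the paths $Q_{v_i}$ can contain $e$. Moreover, $e\in Q_{v_i}$ exactly when $v_1,\dots,v_{i-1}$ all pick the child in the direction of $e$. This event has probability $2^{1-i}$, and it implies that $e$ also lies on $Q_{v_1},\dots,Q_{v_{i-1}}$. When it occurs, there are two cases.

- **None of $v_1,\dots,v_{i-1}$ is a head.** Then $v_1,\dots,v_i$ lie in one group, and all of $P_{v_1},\dots,P_{v_i}$ keep $e$. The first $i-1$ of these routes are inserted before $P_{v_i}$. Hence a charge of $c(e)/i$ pays for the traversal of $e$ by $P_{v_i}$.
- **One of $v_1,\dots,v_{i-1}$ is a head.** Then $e$ lies in a part of $Q_{v_i}$ that was replaced by a shortcut, and we charge $c(e)$. By the triangle inequality, the charges to that part pay the full cost of the shortcut.

None of $v_1,\dots,v_{i-1}$ is the root, so each is a head with probability $1/h$, whatever the picks are. Given $e\in Q_{v_i}$, the second case therefore has probability at most $(i-1)/h$. The expected total charge to $e$ is thus at most $c(e)$ times

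$$
\sum_{i\ge1}2^{1-i}\left(\frac1i+\frac{i-1}{h}\Big(1-\frac1i\Big)\right)
=\Big(1+\frac1h\Big)\sum_{i\ge1}\frac{2^{1-i}}{i}+\frac1h\sum_{i\ge1}2^{1-i}(i-2)
=\Big(1+\frac1h\Big)\ln4 .
$$

Here we used $\sum_{i\ge1}2^{-i}/i=\ln2$, $\sum_{i\ge1}i\,2^{-i}=2$ and $\sum_{i\ge1}2^{-i}=1$. Summing over the edges of $S$ shows that the claimed bound holds in expectation. It therefore holds for some outcome of the random choices. ∎

The main theorem now follows.

*Proof of Theorem 1.* Run the algorithm of Figure 1 with $h=\lceil3/\varepsilon\rceil$. It is deterministic and takes polynomial time. By Lemmas 4 and 5, its output costs at most

$$
\Big(\ln4+\frac{1+\ln4}{h}\Big)\cdot opt\le(\ln4+\varepsilon)\cdot opt. \qquad ∎
$$

The factor $1+1/h$ in Lemma 5 equals the Borchers–Du factor for $k=2^h$, so avoiding their theorem loses nothing in the ratio. The price is in the running time: we enumerate $n^{O(h2^h)}$ exchanges instead of $n^{O(2^h)}$ components. We leave open whether a ratio below $\ln4$ admits an equally short proof.
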